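\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\BMS}{\mathcal{B}_{MS}}
\newcommand{\BI}{\mathcal{B}_{I}}
\newcommand{\BSS}{\mathcal{B}_{SS}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Computational Limits of Multi-step Training for Single-step Models of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a single-step model with a multi-step loss is a standard way to reduce compounding error. Somalwar, Lee, Pappas, and Matni showed that, under partial observability, the best such model has a bias between those of the direct multi-step predictor and the one-step least-squares fit. We ask how much of this improvement an efficient algorithm can guarantee. We consider memoryless linear predictors for stable linear systems with white inputs, with the horizon $H$ as part of the problem instance. One-step least squares is always within a factor $H$ of the direct predictor. We prove that, for every $\epsilon\in(0,1)$, it is NP-hard to decide whether the best single-step model is within a factor $1+\epsilon$ of the direct predictor or worse by a factor $H^{1-\epsilon}$. This holds for known systems with finite memory and one unobserved state. The hard systems have about $H$ outputs, whose scales differ by powers of $H$. Under the exponential time hypothesis, it follows that the worst-case approximation ratio of one-step least squares is optimal among polynomial-time algorithms up to a polylogarithmic factor. For systems without inputs, we prove that the difference between the biases of the best single-step model and the direct predictor is NP-hard to approximate within $2^{H^{1-\epsilon}}$.
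\end{abstract}

\section*{Introduction}

If a model is to be rolled out for $H$ steps, it is natural to train it on the error of the whole rollout. The number of parameters then stays independent of the horizon, and one hopes to recover much of the accuracy of a direct multi-step predictor. Somalwar, Lee, Pappas, and Matni \cite{source} call the result the \emph{intermediate} predictor. For partially observed linear systems, they prove that the asymptotic biases of the direct, intermediate, and single-step predictors satisfy
\begin{equation}\label{eq:order}
\BMS\le\BI\le\BSS .
\end{equation}

The outer two quantities have closed forms. The middle one is the value of a nonconvex problem, which the experiments in \cite{source} approach by running Adam from the one-step fit. It is therefore unclear how much of the improvement from $\BSS$ to $\BI$ can be guaranteed in practice. We show that, for systems with inputs and under standard complexity assumptions, no polynomial-time algorithm has a worst-case guarantee much better than that of the one-step fit itself.

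\subsection{Related Work}

\paragraph{Multi-step Identification}
Direct and iterated forecasts have long been compared in econometrics \cite{msw}, and multi-step criteria are well established in system identification \cite{farina}. The closest work is \cite{source}, which extends \cite{cdc} to the intermediate predictor. Its analysis is statistical and concerns a global minimizer of the multi-step loss. It observes that $\BI$ has no closed form, but does not study the cost of computing or attaining it.

\paragraph{Complexity in Control and Learning}
Known NP-hard problems include recovering a Markovian generator from snapshots \cite{cubitt} and optimal $H_\infty$ model reduction \cite{ghane}. L\"ofberg \cite{lofberg} and Ahmadi, Chaudhry, Narang, and Tang \cite{ahmadi} recently proved that static output feedback stabilization is NP-hard. Their results show that it is hard to find a stable member of an affine family of polynomials. Our Lemma~\ref{lem:hard} is a version of this fact with quantitative margins. Its proof uses frequency separation and Rouch\'e's theorem, as L\"ofberg's does. The new step in this paper turns that margin into a gap in prediction error that is nearly the largest possible.

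It is classical that enlarging a hypothesis class can make learning tractable \cite{pitt}. Here the direct predictor plays the role of the larger class. Rohatgi et al.\ \cite{rohatgi} study a question similar to ours for softmax sequence models in Hellinger distance. They attain an approximation ratio of $\tilde O(H)$ efficiently and exclude $2^{(\log H)^{1-\Omega(1)}}$ under a cryptographic assumption. Our model and loss are different, and our upper and lower bounds have the same exponent.

\subsection{Contributions}

We work with the systems, predictors, and loss of \cite{source}. In particular:
\begin{itemize}
\item For systems with inputs, we show that it is NP-hard to decide at which end of \eqref{eq:order} the intermediate predictor lies. A short argument gives $\BSS\le H\BMS$. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\BI\le(1+\epsilon)\BMS$ from $\BI\ge H^{1-\epsilon}\BMS$ (Proposition~\ref{prop:main}).
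\item In the same setting, we deduce that no polynomial-time algorithm minimizes the multi-step loss within a factor $H^{1-\epsilon}$ unless $\mathrm{P}=\mathrm{NP}$. Under the exponential time hypothesis, the excluded factor improves to $H/(\log H)^{c_0}$ for a constant $c_0$. Unless $\mathrm{NP}=\mathrm{RP}$, the first bound also applies to learning from a trajectory (Corollary~\ref{cor:learn}).
\item For systems without inputs, which is the case analyzed in \cite[Sec.~III]{source}, we show that computing $\BI$ is NP-hard. So is approximating $\BI-\BMS$ within a factor $2^{H^{1-\epsilon}}$ (Corollary~\ref{cor:noinput}).
\end{itemize}
These are worst-case results in which the horizon and the dimension grow together, and in which the outputs have very different scales.

\smallskip
\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. We write $(a;b)$ for stacked vectors or matrices. Coordinates are numbered from zero, and $\Pi$ deletes the last coordinate of a vector. Constants hidden by $O(\cdot)$ are absolute. We write $\log$ for the base-two logarithm.

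\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_ww_t,\\
y_t&=Cx_t+D_vv_t,
\end{aligned}
\end{equation}
where $x_t\in\R^{d_x}$, $y_t\in\R^{d_y}$, and $u_t,w_t,v_t$ are independent sequences of i.i.d.\ standard Gaussian vectors. We call the system \emph{admissible} if $\rho(A)<1$, $(A,C)$ is observable, $(A,[B\ \ B_w])$ is controllable, and $D_vD_v^\top\succ0$. Expectations are taken in steady state, where $x_t$ and $y_t$ have covariances $\Sigma_x$ and $\Sigma_y$.

\subsection{Predictors}

A matrix $G$ defines an $H$-step predictor with loss
\[
L(G)=\E\|y_{t+1:t+H}-G\,(y_t;u_{t:t+H-1})\|^2 .
\]
A \emph{single-step model} $(G_y,G_u)$ defines such a predictor through $\hat y_t=y_t$ and $\hat y_{t+h+1}=G_y\hat y_{t+h}+G_uu_{t+h}$. We denote its loss by $L(G_y,G_u)$. One-step least squares gives the model
\[
\bar G_y=CA\Sigma_xC^\top\Sigma_y^{-1},\qquad \bar G_u=CB .
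\]
The three biases are
\begin{gather*}
\BMS=\min_G L(G),\qquad \BI=\min_{G_y,G_u}L(G_y,G_u),\\
\BSS=L(\bar G_y,\bar G_u).
\end{gather*}
In \cite{source}, these population quantities arise as large-sample limits, derived with $B=0$ to simplify notation. We take them as definitions for every $B$. The ordering \eqref{eq:order} is then immediate.

Expanding \eqref{eq:sys} and using independence gives
\begin{align}
L(G_y,G_u)=L_0&+\sum_{k=0}^{H-1}(H-k)\|CA^kB-G_y^kG_u\|_F^2\notag\\
&+\sum_{h=1}^H\|(CA^h-G_y^hC)\Sigma_x^{1/2}\|_F^2\notag\\
&+\sum_{h=1}^H\|G_y^hD_v\|_F^2,\label{eq:loss}
\end{align}
where
\[
L_0=H\|D_v\|_F^2+\sum_{k=0}^{H-1}(H-k)\|CA^kB_w\|_F^2 .
\]
We call the three sums in \eqref{eq:loss} the \emph{input}, \emph{state}, and \emph{sensor} terms. The constant $L_0$ comes from noise that is independent of the regressor, so $\BMS\ge L_0$. A direct predictor can make the input term vanish and replace each $G_y^h$ by an arbitrary matrix.

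\subsection{Computational Model}

An instance consists of an admissible system with rational matrices and a horizon $H$ written in unary. The covariance $\Sigma_x$ solves a linear equation. Hence $\BMS$, the model $(\bar G_y,\bar G_u)$, and the loss of any rational model can be computed exactly in polynomial time. An algorithm has \emph{ratio} $\alpha(H)$ if, on every instance with sufficiently large $H$, it returns a rational single-step model with loss at most $\alpha(H)\BI$.

We reduce from monotone one-in-three satisfiability, which is NP-complete \cite{schaefer}, \cite[Problem LO4]{gj}. A formula $\Phi$ is a set of triples of distinct indices in $\{1,\dots,n\}$. It is \emph{satisfiable} if some $\theta\in\{0,1\}^n$ has $\theta_i+\theta_j+\theta_l=1$ for every triple $\{i,j,l\}$. Since unused variables can be added, we always assume that $n$ exceeds a sufficiently large constant. The exponential time hypothesis (ETH) \cite{eth} implies that 3SAT on $n'$ variables cannot be decided in time $2^{o(n')}$.

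Both of our reductions use the following lemma, proved in Appendix~\ref{app:hard}. It says that it is hard to tell whether a stable system of order $r$ can match $r+1$ given Markov parameters.

\begin{lemma}\label{lem:hard}
Let $r=5n^3$, and let $e_0,\dots,e_{r-1}$ be the standard basis of $\R^r$. From $\Phi$ one can compute, in time polynomial in $n$, a rational orthogonal projection $Q\in\R^{(r+1)\times(r+1)}$ whose rows $Q_0,\dots,Q_r$ have the following properties.

(a) If $\Phi$ is satisfiable, there is $Z\in\R^{r\times r}$ such that $e_0^\top Z^k\Pi Q=Q_k$ for $0\le k\le r$. Moreover, for an absolute constant $\kappa$ and all $x\in\R^r$,
\[
\sum_{k\ge0}(e_0^\top Z^kx)^2\le\kappa^2\|x\|^2,\qquad \sup_{k\ge0}\|Z^k\|\le\kappa .
\]

(b) If $\Phi$ is unsatisfiable, then
\[
\sum_{k=0}^r\|\psi^\top Z^kX-Q_k\|^2\ge n^{-4}
\]
for all $\psi\in\R^r$, $X\in\R^{r\times(r+1)}$, and $Z\in\R^{r\times r}$ with $\rho(Z)\le1+n^{-4}$.
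\end{lemma}

\section{Setting with Inputs}\label{sec:inputs}

We begin with the guarantee against which other algorithms are to be measured. The proof adapts the Pythagorean argument used for projected Bellman equations \cite{tvr}.

\begin{proposition}\label{prop:upper}
Every admissible system satisfies $\BSS\le H\BMS$. In particular, one-step least squares has ratio $H$.
\end{proposition}

\begin{proof}
Work in the Hilbert space spanned by the coordinates of $u_t,w_t,v_t$ for $t\in\mathbb{Z}$. Let $U$ be the unitary operator that advances time by one step. Let $P$ be the orthogonal projection onto the closed span of the coordinates of $y_0,u_0,u_1,\dots$. We apply both operators to vectors coordinatewise.

The projection $Py_h$ involves only $y_0$ and $u_{0:h-1}$, so
\[
\BMS=\sum_{h=1}^H\E\|(I-P)y_h\|^2 .
\]
Also, $PUy_0=\bar G_yy_0+\bar G_uu_0$, and $PUu_k=u_{k+1}$ for $k\ge0$. By induction, $(PU)^hy_0$ is the $h$-step rollout of $(\bar G_y,\bar G_u)$. Its error $\delta_h=y_h-(PU)^hy_0$ satisfies $\delta_0=0$ and
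\[
\delta_{h}=(I-P)y_{h}+PU\delta_{h-1}.
\]
The two summands are orthogonal, and $PU$ is a contraction. Thus
\[
\E\|\delta_h\|^2\le\E\|(I-P)y_h\|^2+\E\|\delta_{h-1}\|^2 .
\]
It follows that $\E\|\delta_h\|^2\le\BMS$ for each $h\le H$. Summing over $h$ gives the result.
\end{proof}

Our lower bound exploits an asymmetry in \eqref{eq:loss}. An error at lag $k$ of the impulse response is charged $H-k$ times, while an unobserved state that soon leaves the system is charged only a few times.

We give one output the impulse response $Q_0,\dots,Q_r,0,0,\dots$, and we leave the model $r$ free coordinates with which to produce it. The realization in Lemma~\ref{lem:hard}(a) matches the first $r+1$ terms. It then continues with a tail that depends on the unknown satisfying assignment. We therefore add a delay line through which the model can cancel the tail but cannot alter the first $r+1$ terms.

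Fix $\Phi$ and an integer $H\ge n^{12}$. Set
\[
\ell=r+1,\qquad \tau=H^{-2},\qquad \Lambda=H^{14},
\]
and choose an integer power of two $\nu$ with $n^7\le H\nu^2<4n^7$. Then $\tau\le\nu\le1$. Let $J$ be the shift on $\R^{r+1}$ given by $(Jp)_i=p_{i+1}$ for $i<r$ and $(Jp)_r=0$. Let $b_0,\dots,b_H$ be the standard basis of $\R^{H+1}$. Define the delay line $S$ by $Sb_j=b_{j+1}$ for $j<H$ and $Sb_H=0$.

The system has state $x=(p;q)$ and input $u=(u^p;u^q)\in\R^{r+1}\times\R$:
\begin{equation}\label{eq:hard}
\begin{aligned}
p_{t+1}&=Jp_t+Qu^p_t+\tau w^p_t,\\
q_{t+1}&=Sq_t+\Lambda b_0u^q_t+\tau w^q_t,\\
\xi_t&=(\Pi p_t;q_t)+\diag(\nu,\tau,\dots,\tau)v_t,\\
y_t&=D\xi_t .
\end{aligned}
\end{equation}
To define $D$, regard $e_i$ and $b_j$ as vectors in $\R^r\times\R^{H+1}$, and put $c=e_0+b_\ell$. The rows of $D$ are $c^\top$, $Hb_H^\top$, $H^{-1}e_i^\top$ for $0<i<r$, and $H^{-1}b_j^\top$ for $j<H$. Thus $D$ is square and
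\begin{equation}\label{eq:D}
\|Dz\|^2=(c^\top z)^2+H^2(b_H^\top z)^2+H^{-2}\|z'\|^2,
\end{equation}
where $z'$ omits the $e_0$ and $b_H$ coordinates of $z$. We have $\|D\|_F^2\le2H^2$. Since $e_0=c-b_\ell$, we also have $\|D^{-1}\|\le2H$.

We describe models in the coordinates $\xi$, writing $F=D^{-1}G_yD$ and $E=D^{-1}G_u$. In these coordinates, the true lag-$k$ response to $u^p$ is $(\Pi J^kQ;0)$. Multiplying it by $c^\top$ gives $Q_k$ for $k\le r$ and zero afterwards. Multiplying it by $b_H^\top$ always gives zero.

The next proposition shows that the direct predictor has a bias that does not grow with $H$.

\begin{proposition}\label{prop:direct}
System \eqref{eq:hard} is admissible and can be constructed in time polynomial in $H$. Its matrix $A$ is nilpotent, $d_x=d_y+1\le2H$, and
\[
H\nu^2\le\BMS\le H\nu^2+O(n^6).
\]
\end{proposition}

\begin{proof}
The matrix $A=\diag(J,S)$ is nilpotent, and $B_w$ and $D_v$ are invertible. The kernel of $C$ is spanned by the last coordinate of $p$, which $A$ moves to an observed coordinate. This proves admissibility. The dimensions and the construction time follow from the definitions and Lemma~\ref{lem:hard}.

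Since $\|De_0\|=1$, $\|A\|\le1$, and $H^2\tau^2\|D\|_F^2\le2$,
\begin{equation}\label{eq:L0}
H\nu^2\le L_0\le H\nu^2+O(1).
\end{equation}
This gives the lower bound. Next, $J^{r+1}=0$ and $\|Q\|\le1$ imply
\begin{equation}\label{eq:pvar}
\E\|p_t\|^2\le2(r+1)^2=O(n^6),
\end{equation}
while \eqref{eq:D} implies
\begin{equation}\label{eq:pfree}
\sum_{h=1}^H\|D(\Pi J^hp;0)\|^2\le2\|p\|^2 .
\end{equation}
Consider the direct predictor that has exact input coefficients and uses $\diag(0,S^h)$ in place of $F^h$. Its state term is $O(n^6)$ by \eqref{eq:pvar} and \eqref{eq:pfree}. Its sensor term is at most $H\tau^2\|D\|_F^2\le1$. This gives the upper bound.
\end{proof}

When $\Phi$ is satisfiable, a single-step model does almost as well.

\begin{proposition}\label{prop:yes}
If $\Phi$ is satisfiable, then system \eqref{eq:hard} has $\BI\le H\nu^2+O(n^6)$.
\end{proposition}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:hard}(a). Define $(F,E)$ by the following update of $(s;q)\in\R^r\times\R^{H+1}$:
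\begin{equation}\label{eq:model}
\begin{aligned}
s^+&=Zs+\Pi Qu^p,\\
q^+&=Sq+\Lambda b_0u^q-b_0e_0^\top Z^\ell s^+ .
\end{aligned}
\end{equation}
This model reproduces the responses to $u^q$ and to the initial value of $q$ exactly.

To describe the other responses, fix $x\in\R^r$. Put $\chi_k=e_0^\top Z^kx$ and $z(x)=(x;-\chi_\ell b_0)$. Then
\[
F(s;0)=z(Zs),\qquad E(u^p;0)=z(\Pi Qu^p).
\]
By induction, for $0\le k<H$,
\begin{equation}\label{eq:traj}
F^kz(x)=\Bigl(Z^kx;\ -\sum_{j=0}^k\chi_{\ell+k-j}b_j\Bigr).
\end{equation}
This vector has norm at most $2\kappa\|x\|$ and is orthogonal to $b_H$. For $k\ge\ell$, its $b_\ell$ coordinate is $-\chi_k$. Hence
\begin{equation}\label{eq:cancel}
c^\top F^kz(x)=\begin{cases}\chi_k,&k\le r,\\0,&r<k<H.\end{cases}
\end{equation}

For the input term, take $x=\Pi Qu^p$. Then $\chi_k=Q_ku^p$ for $k\le r$. At every lag $k<H$, the response error is therefore orthogonal to both $c$ and $b_H$, and it has norm $O(\|u^p\|)$. By \eqref{eq:D}, each lag contributes at most $H\cdot H^{-2}O(r)$. The input term is thus $O(r)$.

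For the other terms, use $F^h(s;0)=F^{h-1}z(Zs)$. Equations \eqref{eq:D} and \eqref{eq:cancel}, with the bounds of Lemma~\ref{lem:hard}(a), give
\begin{equation}\label{eq:sfree}
\sum_{h=1}^H\|DF^h(s;0)\|^2=O(\|s\|^2).
\end{equation}
By \eqref{eq:pvar}, \eqref{eq:pfree}, and \eqref{eq:sfree}, the state term is $O(n^6)$. In the sensor term, the first $r$ columns contribute $O(r)$ by \eqref{eq:sfree}. The other columns contribute at most $H\tau^2\|D\|_F^2\le1$. Adding \eqref{eq:L0} completes the proof.
\end{proof}

When $\Phi$ is unsatisfiable, every single-step model has an error that grows linearly with $H$. No stability or norm constraint is placed on the model.

\begin{proposition}\label{prop:no}
If $\Phi$ is unsatisfiable, then system \eqref{eq:hard} has $\BI\ge H/(16n^4)$.
\end{proposition}

\begin{proof}
Let $(F,E)$ have loss $L$. We may assume that $L\le H$. Let $E_p$ consist of the columns of $E$ that multiply $u^p$.

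We first use each term of \eqref{eq:loss} to constrain the model. The sensor term gives
\[
\|F^h\|\le\|D^{-1}\|\sqrt H/\tau\le H^4,\qquad 1\le h\le H .
\]
The input term at $k=0$ gives $\|E_p\|\le1+\|D^{-1}\|\le3H$. For the state term, note that $p_t$ and $q_t$ are independent and that $\E q_tq_t^\top\succeq\Lambda^2I$. Taking $h=1$, we find that the last $H+1$ columns of $F$ differ from $(0;S)$ by at most $\|D^{-1}\|\sqrt H/\Lambda\le H^{-12}$ in norm. Thus
\[
\|F-F_0\|\le H^{-12},\qquad F_0=\begin{bmatrix}Z&0\\Y&S\end{bmatrix},
\]
where $(Z;Y)$ consists of the first $r$ columns of $F$.

By Lemma~\ref{lem:powers}, for $0\le h\le H$,
\begin{equation}\label{eq:close}
\|F_0^h\|\le2H^4,\qquad\|(F_0^h-F^h)E_p\|\le6H^{-2}.
\end{equation}
Since $Z^H$ is a block of $F_0^H$ and $H\ge n^{12}$,
\[
\rho(Z)\le(2H^4)^{1/H}\le1+n^{-4}.
\]

We now eliminate the delay line. Because $b_H^\top S^{H-\ell}=b_\ell^\top$, there is $\psi\in\R^r$ with
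\[
c^\top-b_H^\top F_0^{H-\ell}=[\,\psi^\top\ \ 0\,].
\]
Let $X$ consist of the first $r$ rows of $E_p$. As $F_0$ is block lower triangular,
\[
\psi^\top Z^kX=c^\top F_0^kE_p-b_H^\top F_0^{H-\ell+k}E_p .
\]
For $k\le r$, both exponents are at most $H-1$. Lemma~\ref{lem:hard}(b), the triangle inequality, and \eqref{eq:close} yield
\begin{align*}
n^{-2}\le{}&\Bigl(\sum_{k=0}^r\|c^\top F^kE_p-Q_k\|^2\Bigr)^{1/2}\\
&+\Bigl(\sum_{k=H-\ell}^{H-1}\|b_H^\top F^kE_p\|^2\Bigr)^{1/2}+O(\sqrt r\,H^{-2}).
\end{align*}
Both sums occur in the input term. The first has weights at least $H-r\ge H/2$, and the second has weights at least $H^2$. Therefore
\[
\frac{1}{2n^2}\le\sqrt{\frac{2L}{H}}+\frac{\sqrt L}{H}\le2\sqrt{\frac LH},
\]
which proves the claim.
\end{proof}

\subsection{Comparison}

Combining the three estimates gives our main result.

\begin{proposition}\label{prop:main}
Fix $\epsilon\in(0,1)$. The following statements hold even when instances are restricted to admissible systems with inputs for which $A$ is nilpotent and $d_x=d_y+1$.

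(i) It is NP-hard to distinguish
\[
\BI\le(1+\epsilon)\BMS\quad\text{from}\quad\BI\ge H^{1-\epsilon}\BMS .
\]

(ii) Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $H^{1-\epsilon}$.

(iii) There is an absolute constant $c_0$ such that, under ETH, no polynomial-time algorithm has ratio $H/(\log H)^{c_0}$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:direct} gives $n^7\le\BMS\le5n^7$. By Propositions~\ref{prop:direct}--\ref{prop:no}, for every $H\ge n^{12}$,
\begin{equation}\label{eq:gap}
\frac{\BI}{\BMS}\ \begin{cases}\le1+O(1/n),&\Phi\text{ satisfiable},\\ \ge Hn^{-12},&\Phi\text{ unsatisfiable}.\end{cases}
\end{equation}
Taking $H=n^{\lceil13/\epsilon\rceil}$ proves (i).

Suppose that an algorithm returns a model with loss $L\le Hn^{-13}\BI$. By \eqref{eq:gap}, the formula $\Phi$ is satisfiable if and only if
\begin{equation}\label{eq:test}
L<Hn^{-12}\BMS .
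\end{equation}
This inequality can be checked in polynomial time. The choice of $H$ above has $H^{1-\epsilon}\le Hn^{-13}$, which proves (ii).

For (iii), a 3SAT formula on $n'$ variables has size polynomial in $n'$ once repeated clauses are removed. It therefore reduces to a formula $\Phi$ with $n\le(n')^{c_1}$ for an absolute integer $c_1$. Take
\[
H=2^{\lceil n^{1/(2c_1)}\rceil},\qquad c_0=26c_1 .
\]
For large $n$, we have $H\ge n^{12}$ and $(\log H)^{c_0}\ge n^{13}$. The test \eqref{eq:test} would then decide 3SAT in time $2^{O(\sqrt{n'})}$, contradicting ETH.
\end{proof}

In the second case of (i), Proposition~\ref{prop:upper} gives $\BI\ge H^{-\epsilon}\BSS$. It is thus hard to tell whether the multi-step loss removes almost all compounding error, or whether a factor $H^{1-\epsilon}$ remains and the one-step fit is already nearly the best model. Part (iii) shows that, under ETH, the ratio of Proposition~\ref{prop:upper} can be improved by at most a polylogarithmic factor. The best direct predictor, by contrast, is found by solving linear equations.

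\subsection{Learning from a Trajectory}

The algorithms above are given the system matrices. The bound carries over to algorithms that are given data, because the data can be simulated. A \emph{polynomial-time learner} is a randomized algorithm that receives $H$ and a trajectory $\{(y_t,u_t)\}_{t=1}^N$ started from $x_0=0$, with entries truncated to finitely many binary digits. We require $N$, the number of digits, and the running time to be polynomial in $H$.

\begin{corollary}\label{cor:learn}
Fix $\epsilon\in(0,1)$. Consider admissible systems with inputs in which $A$ is nilpotent, and in which the dimensions and the norms of $A$, $B$, $C$, $B_w^{\pm1}$, and $D_v^{\pm1}$ are at most $H^{14}$. Suppose that, for all large $H$ and all such systems, a polynomial-time learner returns a single-step model with loss at most $H^{1-\epsilon}\BI$ with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
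\end{corollary}

\begin{proof}
System \eqref{eq:hard} with $H=n^{\lceil13/\epsilon\rceil}$ belongs to this class. Each entry of its trajectory is a linear function of polynomially many standard Gaussians, with polynomially bounded coefficients. Its standard deviation is at least $H^{-3}$, so it is unlikely to be very close to a truncation boundary. By computing with polynomially many extra digits, we can sample the truncated trajectory within total variation distance $1/4$ in polynomial time.

Run the learner and accept if \eqref{eq:test} holds. A satisfiable formula is accepted with probability at least $1/4$, and an unsatisfiable formula is never accepted.
\end{proof}

The corollary makes no assumption about the training objective. It covers Adam started from the one-step fit, random restarts, and gradual lengthening of the training horizon, provided that they run in polynomial time.

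\section{Setting without Inputs}\label{sec:noinputs}

We now set $B=0$. The input term, which supplied the factor $H$ above, is no longer present. Nevertheless, an observed white-noise state can take the place of the input, and the difference $\BI-\BMS$ remains hard to approximate.

Keep $Q$, $J$, $S$, and $H\ge n^{12}$ as before. Now let $\tau$ be any rational number with
\[
2^{-H/n^5}\le\tau\le H^{-3},
\]
and put $\Lambda=\tau^{-6}$. The state is $(p;\omega;q;g)$, where $\omega\in\R$ and $g\in\R^{r+1}$:
\begin{equation}\label{eq:hard2}
\begin{aligned}
p_{t+1}&=Jp_t+Qg_t+\tau w^p_t,\qquad g_{t+1}=w^g_t,\\
\omega_{t+1}&=(p_t)_0+\Lambda w^\omega_t,\qquad q_{t+1}=Sq_t+\Lambda w^q_t,\\
\xi_t&=(0;\omega_t;q_t;g_t)+\tau v_t,\qquad y_t=D\xi_t .
\end{aligned}
\end{equation}
The first block of $\xi$ has dimension $r$ and is called the $s$ block. Let $e_\omega$ be the basis vector of the $\omega$ block, and redefine $c=e_\omega+b_{r+2}$. The rows of $D$ are now $c^\top$, $b_H^\top$, $\tau e_i^\top$ for $0\le i<r$, $\tau b_j^\top$ for $j<H$, and $\Lambda$ times the coordinate rows of the $g$ block. Then $\|D^{-1}\|\le2/\tau$, and $\|Dz\|\le2\|z\|$ whenever the $g$ block of $z$ vanishes.

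The matrix $A$ is nilpotent, and $B_w$ and $D_v$ are invertible. Each coordinate of $p$ eventually appears in $\omega$, so the system is observable and hence admissible.

\begin{proposition}\label{prop:noinput}
For system \eqref{eq:hard2},
\[
\BI-\BMS\ \begin{cases}=O(H^2\tau^2),&\Phi\text{ satisfiable},\\ \ge1/(16n^4),&\Phi\text{ unsatisfiable}.\end{cases}
\]
\end{proposition}

\begin{proof}
We first approximate the direct predictor. The four blocks of $\xi_t$ are independent. The $s$ and $g$ blocks have covariances $\tau^2I$ and $(1+\tau^2)I$, and the other two have covariance at least $\Lambda^2I$. Put $Q_k=0$ for $k\notin\{0,\dots,r\}$, and define
\[
M_h(s;\omega;q;g)=(0;\,Q_{h-2}g;\,S^hq;\,0),\qquad h\ge1 .
\]
Then $\|M_h\|\le1$, $\|M_h\|_F^2\le H+1$, and
\[
\E[\xi_{t+h}\mid x_t,v_t]=M_h\xi_t-\tau M_hv_t+(J^{h-1}p_t)_0\,e_\omega .
\]
Each coordinate of $p_t$ has variance at most $2(r+1)$. It is correlated only with the $\omega$ block of $\xi_t$, through $(p_{t-1})_0$. Its conditional expectation given $\xi_t$ therefore has root mean square at most $2(r+1)/\Lambda$. Consequently,
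\[
\E\bigl\|D\bigl(\E[\xi_{t+h}\mid\xi_t]-M_h\xi_t\bigr)\bigr\|^2=O(H\tau^2).
\]
The process is Gaussian, so the best direct predictor is the conditional expectation. By orthogonality and the triangle inequality, a model $F=D^{-1}G_yD$ with loss $L$ satisfies
\begin{equation}\label{eq:Delta}
\bigl|\sqrt{L-\BMS}-\Delta\bigr|=O(H\tau),
\end{equation}
where $\Delta^2=\sum_{h=1}^H\E\|D(F^h-M_h)\xi_t\|^2$. The four blocks of $\xi_t$ contribute separately to $\Delta^2$.

Suppose that $\Phi$ is satisfiable. Take $Z$ from Lemma~\ref{lem:hard}(a), and define $F$ by
\begin{align*}
s^+&=Zs+\Pi Qg,&\omega^+&=e_0^\top s,\\
q^+&=Sq-b_0e_0^\top Z^{r+1}s^+,&g^+&=0 .
\end{align*}
The $\omega$ and $q$ columns of $F^h$ equal those of $M_h$. The update of $(s;q)$ is that of \eqref{eq:model}, so \eqref{eq:traj} applies. An initial $s$ produces a trajectory of norm $O(\|s\|)$ with zero $g$ block. Hence the $s$ block contributes $O(Hr\tau^2)$.

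For an initial $g$, put $\chi_k=e_0^\top Z^k\Pi Qg$ and $\chi_{-1}=0$. At step $1\le h\le H$, the $\omega$ coordinate is $\chi_{h-2}$. The $b_{r+2}$ coordinate is zero for $h\le r+2$ and $-\chi_{h-2}$ afterwards, and the $b_H$ coordinate is zero. The error is therefore orthogonal to $c$ and $b_H$, has zero $g$ block, and has norm $O(\|g\|)$. Only the rows of $D$ with weight $\tau$ see it, so the $g$ block also contributes $O(Hr\tau^2)$. The first claim follows from \eqref{eq:Delta}.

Suppose that $\Phi$ is unsatisfiable, and let $F$ have $\Delta\le1$. Since $\E\xi_t\xi_t^\top\succeq\tau^2I$, we have $\|F^h\|\le3\tau^{-2}$ for $h\le H$. The $\omega$ and $q$ columns of $F-M_1$ have Frobenius norm at most $2/(\tau\Lambda)$. Its $g$ rows have Frobenius norm at most $1/(\tau\Lambda)$. Replacing these columns and rows of $F$ by those of $M_1$ gives
\[
F_0=\begin{bmatrix}\bar F&E\\0&0\end{bmatrix},\qquad
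\bar F=\begin{bmatrix}Z&0\\Y&\diag(0,S)\end{bmatrix},
\]
where $\bar F$ acts on $(s;\omega;q)$ and $\|F-F_0\|\le3\tau^5$. Lemma~\ref{lem:powers} gives $\|F_0^h-F^h\|\le54H\tau$ for $h\le H$, as well as
\[
\rho(Z)^H\le6\tau^{-2}\le2^{H/n^4}\le(1+n^{-4})^H .
\]

On vectors $(0;\omega;q)$, both $c^\top\bar F$ and $b_H^\top\bar F^{H-r-1}$ return $b_{r+1}^\top q$. Their difference thus has the form $[\,\psi^\top\ \ 0\,]$. Let $X$ consist of the first $r$ rows of $E$. For $0\le k\le r$,
\[
\psi^\top Z^kX=c^\top\bar F^{k+1}E-b_H^\top\bar F^{H-r-1+k}E .
\]
The two terms on the right are the $g$ blocks of $c^\top F_0^{k+2}$ and $b_H^\top F_0^{H-r+k}$. The $g$ blocks of $c^\top M_{k+2}$ and $b_H^\top M_{H-r+k}$ are $Q_k$ and zero. Lemma~\ref{lem:hard}(b) now gives
\[
n^{-2}\le2\Delta+O(\sqrt r\,H\tau).
\]
Hence $\Delta\ge n^{-2}/3$, and this also holds trivially when $\Delta>1$. The second claim follows from \eqref{eq:Delta}.
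\end{proof}

\begin{corollary}\label{cor:noinput}
For admissible systems with $B=0$ and nilpotent $A$, it is NP-hard to compute $\BI$ within additive error $1/H$. For each fixed $\epsilon\in(0,1)$, it is also NP-hard to approximate $\BI-\BMS$ within a factor $2^{H^{1-\epsilon}}$.
\end{corollary}

\begin{proof}
For the first statement, take $H=n^{12}$ and $\tau=H^{-3}$. The two cases of Proposition~\ref{prop:noinput} differ by more than $2/H$, and $\BMS$ can be computed exactly.

For the second, take $H=n^{\lceil12/\epsilon\rceil}$ and $\tau=2^{-\lfloor H/n^5\rfloor}$, which has $O(H)$ bits. For large $n$, we have $\tau\le H^{-3}$, and the two cases differ by a factor of at least $1/\tau>2^{2H^{1-\epsilon}}$.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the variational description of $\BI$ in \cite{source} cannot be replaced by a formula that can be evaluated in polynomial time. The first statement uses entries of polynomial magnitude, while the second uses exponentially large ones. In both cases $\BMS$ is large, so the corollary does not exclude a constant-factor approximation of $\BI$ itself when $B=0$.

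\section{Conclusion}

For partially observed linear systems with inputs, one-step least squares minimizes the $H$-step loss over single-step models within a factor $H$. Under ETH, no polynomial-time algorithm improves this ratio by more than a polylogarithmic factor, even when only one state is unobserved. This adds a computational consideration to the statistical comparison in \cite{source}: a single-step model that nearly matches the direct predictor may exist and still be intractable to find.

Our results leave two questions open: (1) the best polynomial-time ratio for systems without inputs, and (2) the complexity of the problem when the horizon is fixed or the output covariance is well conditioned.

\begin{thebibliography}{99}
\bibitem{source} A.~Somalwar, B.~D. Lee, G.~J. Pappas, and N.~Matni, ``Statistical efficiency of single- and multi-step models for forecasting and control,'' arXiv:2603.23465, 2026.
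\bibitem{msw} M.~Marcellino, J.~H. Stock, and M.~W. Watson, ``A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series,'' \emph{J. Econometrics}, vol.~135, pp.~499--526, 2006.
\bibitem{farina} M.~Farina and L.~Piroddi, ``Some convergence properties of multi-step prediction error identification criteria,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{cdc} A.~Somalwar, B.~D. Lee, G.~J. Pappas, and N.~Matni, ``Learning with imperfect models: When multi-step prediction mitigates compounding error,'' arXiv:2504.01766, 2025.
\bibitem{cubitt} T.~S. Cubitt, J.~Eisert, and M.~M. Wolf, ``Extracting dynamical equations from experimental data is NP-hard,'' arXiv:1005.0005, 2010.
\bibitem{ghane} R.~Ghane and B.~Hassibi, ``Scalar $H_\infty$ rational approximation is NP-hard,'' arXiv:2612.46146.
\bibitem{lofberg} J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.
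\bibitem{ahmadi} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.
\bibitem{pitt} L.~Pitt and L.~G. Valiant, ``Computational limitations on learning from examples,'' \emph{J. ACM}, vol.~35, no.~4, pp.~965--984, 1988.
\bibitem{rohatgi} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster, ``Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification,'' arXiv:2502.12465, 2025.
\bibitem{schaefer} T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1978, pp.~216--226.
\bibitem{gj} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{eth} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~2, pp.~367--375, 2001.
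\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy, ``Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~10, pp.~1840--1851, 1999.
\end{thebibliography}

\appendices

\section{Proofs of Section I Results}\label{app:hard}

Each Boolean variable is encoded by the pencil
\[
\Psi_{\alpha,\beta}(\eta)=\alpha\bigl(1+\tfrac45\eta\bigr)^5+\beta\bigl(1-\tfrac45\eta\bigr)^5 .
\]
The polynomials $\Psi_{1,0}$ and $\Psi_{0,1}$ have no zero in the closed unit disc. The next lemma shows that a zero appears, and survives perturbation, when neither coefficient is small. Let $\Omega=\{\eta\in\mathbb{C}:|\eta|<1,\ \operatorname{Im}\eta>0\}$.

\begin{lemma}\label{lem:gadget}
There are a compact set $\Omega_0\subset\Omega$ and a constant $\gamma>0$ with the following property. Let $\alpha,\beta$ be real with $|\alpha|,|\beta|\in[1/4,2]$. Then every holomorphic function on $\Omega$ that is within $\gamma$ of $\Psi_{\alpha,\beta}$ on $\Omega_0$ has a zero in $\Omega_0$.
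\end{lemma}

\begin{proof}
Put $\mu=|\beta/\alpha|^{1/5}e^{\mathrm{i}\vartheta}$, where $\vartheta=\pi/5$ if $\alpha\beta>0$ and $\vartheta=2\pi/5$ otherwise. Then $\mu^5=-\beta/\alpha$, so
\[
\eta_\star=\frac54\cdot\frac{\mu-1}{\mu+1}
\]
is a zero of $\Psi_{\alpha,\beta}$. Its imaginary part is positive. Since $1/2\le|\mu|\le2$ and $\cos\vartheta>0.3$, the number $t=2|\mu|\cos\vartheta/(1+|\mu|^2)$ is at least $0.24$. Hence
\[
|\eta_\star|^2=\frac{25}{16}\cdot\frac{1-t}{1+t}<1,
\]
and $\eta_\star\in\Omega$.

Choose a closed disc in $\Omega$ centered at $\eta_\star$, and $\gamma'>0$, such that $|\Psi_{\alpha,\beta}|\ge3\gamma'$ on the boundary of the disc. For parameters near $(\alpha,\beta)$, the pencil changes by at most $\gamma'$ on the disc. By Rouch\'e's theorem, the conclusion holds for these parameters with this disc and $\gamma'$. Finitely many such neighborhoods cover the compact parameter set. Let $\Omega_0$ be the union of their discs and $\gamma$ the smallest of their constants.
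\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\emph{Construction.}
Put $m=n^3$. For integers $j$ with $1\le|j|\le n$, define
\[
\zeta_j=\frac{n+\mathrm{i}j}{n-\mathrm{i}j},\qquad
\phi_j(z)=\Bigl(\frac{1+\bar\zeta_jz}{2}\Bigr)^m .
\]
The nodes $\zeta_j$ lie on the unit circle, and $\zeta_{-j}=\bar\zeta_j$. For $j\ne l$,
\[
|\zeta_j-\zeta_l|=\frac{2n|j-l|}{|n-\mathrm{i}j|\,|n-\mathrm{i}l|}\ge\frac1n .
\]

Let $\Theta\subseteq\R^{n+1}$ be the subspace of vectors $(\theta_0,\dots,\theta_n)$ that satisfy $\theta_i+\theta_j+\theta_l=\theta_0$ for every triple of $\Phi$. For $\theta\in\Theta$, let $\Psi^\theta_j$ be the pencil with $\alpha=\theta_{|j|}$ and $\beta=\theta_0-\theta_{|j|}$. Define
\[
f_\theta(z)=\theta_0+\sum_{1\le|j|\le n}\bigl(\Psi^\theta_j(\phi_j(z))-\theta_0\bigr).
\]
This polynomial has degree at most $5m=r$. The terms $j$ and $-j$ have conjugate coefficients. Thus the coefficients of $f_\theta$ are linear forms in $\theta$ with rational coefficients of polynomial bit length.

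Identify $a\in\R^{r+1}$ with the polynomial $\sum_{i=0}^ra_iz^{r-i}$. Let $Q$ be the orthogonal projection whose kernel is $\{f_\theta:\theta\in\Theta\}$. It is rational and can be computed in polynomial time by Gaussian elimination.

We will use one estimate for both parts. Let $|z|\le1$, and let $\zeta_j$ be a node nearest to $z$. Every other node $\zeta_l$ is at distance at least $1/(2n)$ from $z$. Since $|1+\bar\zeta_lz|^2+|\zeta_l-z|^2\le4$,
\[
|\phi_l(z)|\le\Bigl(1-\frac1{16n^2}\Bigr)^{m/2}\le e^{-n/32}.
\]
If $\max_i|\theta_i|\le1$, then $\Psi^\theta_l(\eta)-\theta_0=O(|\eta|)$ on the unit disc. Therefore
\begin{equation}\label{eq:local}
f_\theta(z)=\Psi^\theta_j(\phi_j(z))+O(ne^{-n/32}).
\end{equation}
In particular, $f_\theta=O(1)$ on the closed unit disc.

\emph{Part (a).}
Let $\theta_1,\dots,\theta_n$ be a satisfying assignment, and set $\theta_0=1$. Each $\Psi^\theta_j(\eta)$ equals $(1\pm\frac45\eta)^5$. By \eqref{eq:local}, $|f_\theta|$ lies between two positive absolute constants on the closed unit disc. Let $\kappa$ be the larger constant divided by the smaller.

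Put $f=f_\theta/f_\theta(0)$, and let $a$ be its coefficient vector. Then $a_r=1$ and $a^\top Q=0$. Let $Z$ be the companion matrix defined by
\[
(Zx)_i=x_{i+1}\ \ (i<r-1),\qquad(Zx)_{r-1}=-\sum_{i<r}a_ix_i .
\]
For $k<r$, we have $e_0^\top Z^k\Pi Q=Q_k$ directly. For $k=r$, we have $e_0^\top Z^r\Pi Q=-\sum_{i<r}a_iQ_i=Q_r$.

The sequence $\chi_k=e_0^\top Z^kx$ begins with the entries of $x$ and satisfies $\sum_{i=0}^ra_i\chi_{k+i}=0$. Hence $f(z)\sum_k\chi_kz^k$ is the truncation of $f(z)\sum_{i<r}x_iz^i$ to degrees below $r$. The function $1/f$ is holomorphic near the closed unit disc, so Parseval's identity gives
\[
\Bigl(\sum_k\chi_k^2\Bigr)^{1/2}\le\frac{\max_{|z|=1}|f(z)|}{\min_{|z|=1}|f(z)|}\,\|x\|\le\kappa\|x\| .
\]
Finally, $(Z^kx)_i=\chi_{k+i}$, so $\|Z^k\|\le\kappa$.

\emph{Part (b).}
Suppose that $\rho(Z)\le1+n^{-4}$ and that the sum in (b) is less than $n^{-4}$. We show that $\Phi$ is satisfiable.

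Let $a$ be the coefficient vector of $f(z)=\det(I-zZ)$. The Cayley--Hamilton theorem gives $\sum_ka_kZ^k=0$, and hence
\[
a^\top Q=\sum_{k=0}^ra_k\bigl(Q_k-\psi^\top Z^kX\bigr).
\]
By Cauchy--Schwarz, $\|Qa\|<n^{-2}\|a\|$. Thus $a-Qa$ has norm at least $\|a\|/2$, and it is the coefficient vector of $f_\theta$ for some nonzero $\theta\in\Theta$.

Rescale $a$, $f$, and $\theta$ together so that $\max_i|\theta_i|=1$. Parseval's identity and \eqref{eq:local} give $\|a\|=O(1)$. Therefore, for $|z|\le1$,
\begin{equation}\label{eq:near}
|f(z)-f_\theta(z)|\le\sqrt{r+1}\,\|Qa\|=O(n^{-1/2}).
\end{equation}
The bound on $\rho(Z)$ means that $f$ has no zero with $|z|<(1+n^{-4})^{-1}$.

Fix $1\le j\le n$. Using the principal branch, define $z_j(\eta)=\zeta_j(2\eta^{1/m}-1)$ on $\Omega$. Then $\phi_j(z_j(\eta))=\eta$. Uniformly on $\Omega_0$,
\[
\bar\zeta_jz_j(\eta)=1+\frac{2\ln\eta}{m}+O(m^{-2}),
\]
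and $\operatorname{Re}\ln\eta$ is bounded above by a negative constant. Since $m=n^3$, for large $n$ and all $\eta\in\Omega_0$ we obtain
\[
|z_j(\eta)|<(1+n^{-4})^{-1},\qquad|z_j(\eta)-\zeta_j|<\frac1{2n}.
\]
The first inequality shows that $f\circ z_j$ has no zero in $\Omega_0$. The second, with \eqref{eq:local} and \eqref{eq:near}, shows that $f\circ z_j$ is within $\gamma$ of $\Psi^\theta_j$ on $\Omega_0$. Both coefficients of $\Psi^\theta_j$ have modulus at most $2$, so Lemma~\ref{lem:gadget} implies
\begin{equation}\label{eq:bool}
\min\{|\theta_j|,\,|\theta_0-\theta_j|\}<\tfrac14,\qquad1\le j\le n .
\end{equation}

Some coordinate of $\theta$ has modulus one, so \eqref{eq:bool} gives $|\theta_0|>3/4$. Each $\theta_j/\theta_0$ is then at distance less than $1/3$ from $0$ or $1$. Round it to that value. For every triple of $\Phi$, the sum of the rounded values is an integer at distance less than one from $1$, so it equals $1$. Hence $\Phi$ is satisfiable. \qed

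\section{Additional Result for Sections II and III}

\begin{lemma}\label{lem:powers}
Suppose that $\|F^h\|\le\Gamma$ for $0\le h\le H$, and that $\|F-F_0\|\le\beta\le1/(2H\Gamma)$. Then, for $0\le h\le H$,
\[
\|F_0^h\|\le2\Gamma,\qquad\|F_0^h-F^h\|\le2H\Gamma^2\beta .
\]
\end{lemma}

\begin{proof}
The case $h=0$ is immediate. If the bounds hold for all exponents below $h$, then
\[
F_0^h-F^h=\sum_{i=0}^{h-1}F_0^i(F_0-F)F^{h-1-i}
\]
has norm at most $2H\Gamma^2\beta\le\Gamma$. This gives both bounds for $h$.
\end{proof}

\end{document}
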